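# The Computational Price of Small-loss Bounds for Contextual Bandits with Graph Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an efficient contextual bandit algorithm can gain when the best policy has a small loss $L_\star$. Contexts are i.i.d., losses are adversarial, feedback follows a directed graph with all self-loops, and the policy class is accessed through an optimization oracle. With unlimited computation, the regret scales as $\sqrt{L_\star}$. With polynomially many oracle calls, we show that the optimal regret over $T$ rounds is
$$\min\{\sqrt T,\ T^{1/3}+T^{1/5}L_\star^{2/5}\}$$
for every graph that is not complete, including bandit feedback, and $T^{1/3}+(TL_\star)^{1/4}$ for the complete graph.

The upper and lower bounds match within $T^\epsilon$ for every $\epsilon>0$, also in their dependence on the size of the policy class. In particular, efficient algorithms have no typical small-loss bound, and one missing edge makes the problem polynomially harder. Our algorithm does not need to know $L_\star$, and its regret depends on the graph through the independence number.

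**Keywords:** contextual bandits, feedback graph, small-loss bounds, oracle efficiency.

## 1 Introduction

In contextual bandits with graph feedback, a learner repeatedly sees a context and picks one of $K$ actions. It then observes the losses of that action's out-neighbors in a feedback graph. It competes with the best of $N$ policies, where $N$ is too large for enumeration. An algorithm is *oracle-efficient* if it runs in time polynomial in $T$, $K$ and $\ln N$, given an oracle that finds the best policy on a data set.

Small-loss bounds replace the horizon $T$ in the regret by the loss $L_\star$ of the best comparator. Their statistical side is now well understood. Without contexts, Lee, Luo and Zhang (2020) obtained regret $\tilde O(\sqrt{(\kappa+1)L_\star})$ in terms of the clique partition number $\kappa$. Zhang et al. (2026) replaced $\kappa$ by the independence number $\alpha$. With contexts, Allen-Zhu et al. (2018) obtained $\tilde O(\sqrt{KL_\star\ln N}+K\ln N)$ by keeping a weight for every policy.

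Agarwal et al. (2017) asked whether small-loss bounds are compatible with oracle efficiency. A positive answer was recently given for the stochastic problem (arXiv:2612.44162). When both contexts and losses are adversarial, efficient learning is impossible (Hazan and Koren, 2016). The standard model for adversarial losses therefore has i.i.d. contexts (Rakhlin and Sridharan, 2016; Syrgkanis et al., 2016). In this model, Banihashem and Hajiaghayi (2026) recently gave an oracle-efficient algorithm with expected regret
$$O\big(\sqrt{KT\ln(2N)}\,\ln(2KT)\big).\tag{1}$$
It is natural to ask whether $T$ can be replaced by $L_\star$ here. We show that it cannot, and we find the best rate that is possible.

**Table 1.** Regret when $L_\star\le L$, for self-aware graphs. Dependence on $K$ and $\ln N$ is omitted. The last column is tight within $T^\epsilon$. Its upper bound in the last row is (1).

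| Graph | Range of $L$ | Unlimited computation | Oracle-efficient, by (1) | **This work** |
|---|---|---|---|---|
| Any | $L\le T^{1/3}$ | $\sqrt L+1$ | $\sqrt T$ | $T^{1/3}$ |
| Complete | $T^{1/3}\le L\le T$ | $\sqrt L$ | $\sqrt T$ | $(TL)^{1/4}$ |
| Not complete | $T^{1/3}\le L\le T^{3/4}$ | $\sqrt L$ | $\sqrt T$ | $T^{1/5}L^{2/5}$ |
| Not complete | $T^{3/4}\le L\le T$ | $\sqrt L$ | $\sqrt T$ | $\sqrt T$ |

Writing $d$ for $\ln N$, our results are as follows.

- (Section 3) For any self-aware directed graph, we give an oracle-efficient algorithm with regret $\tilde O\big((T\alpha^2d^2)^{1/3}+(T\alpha^2d^2L^2)^{1/5}\big)$. For the complete graph, its regret is $\tilde O\big((Td^2)^{1/3}+(Td^2L)^{1/4}\big)$.
- (Section 4) We prove matching lower bounds for every fixed self-aware graph. They hold against learners with unlimited computation and $\exp(T^{\Omega(1)})$ oracle calls, on at most $T$ contexts. Even when $L_\star=0$ and all losses are observed, the regret is nearly $T^{1/3}$.
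- (Section 4.2) If any edge is missing, a promise that $L_\star\le T^{3/4}$ gives no polynomial improvement over $\sqrt T$. The gap to full information is purely computational, and it disappears at both $L=0$ and $L=T$.

The upper bound rests on a perturbation with many scales, whose instability is proportional to the learner's own loss. The lower bound rests on a tree of decoy policies that hides the best policy from the oracle. For partial feedback, we overlay many such trees so that their hidden policies almost always agree on the contexts that carry loss.

**Related work.** Small-loss bounds for feedback graphs were first studied by Lykouris et al. (2018). Oracle-efficient small-loss bounds are known under structural assumptions on the class (Wang et al., 2022; Block and Shetty, 2025). We make no such assumption.

Our algorithm follows the perturbed leader (Kalai and Vempala, 2005) with artificial contexts, as in Rakhlin and Sridharan (2016). Bounding stability by a generalization error over these contexts is an idea of Haghtalab et al. (2022). Their regret bound for binary classification against $\sigma$-smooth adversaries scales as $\sigma^{-1/4}$, which anticipates the exponent $1/4$ for the complete graph. Our sampling rule is that of Zhang et al. (2026), and our estimator uses implicit exploration (Kocák et al., 2014; Neu, 2015).

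The algorithm-independent lower bounds of Hazan and Koren (2016) and Haghtalab et al. (2022) need more contexts than the learner has time to inspect. Here the learner can enumerate all contexts.

## 2 Problem Setup and Notations

There are $K\ge2$ actions, a distribution $\mu$ on a context space $\mathcal X$, a class $\Pi$ of $N$ policies $\pi:\mathcal X\to[K]$, and a known directed graph $G$ on $[K]$. The learner can sample from $\mu$, and it knows $T$ and an upper bound on $\ln N$.

In round $t$, the adversary chooses $\ell_t:\mathcal X\times[K]\to[0,1]$, possibly depending on the past. A fresh context $x_t\sim\mu$ is then revealed. The learner picks $a_t$, suffers $\ell_t(x_t,a_t)$, and observes $\ell_t(x_t,a)$ for every $a$ with $a_t\to a$ in $G$. Define
$$\hat L_\tau=\sum_{t\le\tau}\ell_t(x_t,a_t),\qquad L_{\star,\tau}=\min_{\pi\in\Pi}\sum_{t\le\tau}\ell_t(x_t,\pi(x_t)).$$
We write $L_\star=L_{\star,T}$ and $\mathrm{Reg}=\mathbb E[\hat L_T-L_\star]$.

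**Graphs.** A graph is *self-aware* if $a\to a$ for all $a$, and *complete* if $a\to b$ for all $a,b$. All graphs below are self-aware. The independence number $\alpha$ is the largest size of a set with no edge between distinct members. For $p\in\mathbb R_+^K$, let $W_a(p)=\sum_{b\to a}p_b$. Set $\nu=1$ if $G$ is complete and $\nu=2$ otherwise.

**The oracle.** Given pairs $(x_i,y_i)\in\mathcal X\times\mathbb R^K$, the oracle returns a policy minimizing $\sum_iy_i(\pi(x_i))$. Ties are broken by a fixed order on $\Pi$. The learner may evaluate a returned policy anywhere, and has no other access to $\Pi$.

**Other notations.** The notation $\tilde O$ hides factors polylogarithmic in $K$ and $T$. The rates of interest are
$$R_G(T,L,d)=\begin{cases}(Td^2)^{1/3}+(Td^2L)^{1/4},&G\text{ complete},\\[2pt]\min\big\{\sqrt{Td},\ (Td^2)^{1/3}+(Td^2L^2)^{1/5}\big\},&\text{otherwise}.\end{cases}$$

## 3 Upper Bounds

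Throughout this section, $d\ge\max\{1,\ln N\}$ is known. The algorithm has two components. The first is a perturbation whose instability costs a fraction of about $\gamma/W_a$ of the loss of action $a$, for a parameter $\gamma$. The second is a sampling rule that recovers this cost by playing $a$ less often by the same fraction. Proofs are in Appendix A.

### 3.1 A Multi-scale Perturbation

Fix $m\ge1$. For each scale $j\ge0$, draw $\lfloor m/4^j\rfloor$ contexts $x_{j,i}\sim\mu$ and uniform sign vectors $\sigma_{j,i}\in\{\pm1\}^K$, all independent. Let
$$Z(\pi)=\sum_{j\ge0}2^j\sum_i\sigma_{j,i}(\pi(x_{j,i})).\tag{2}$$
Each scale has variance at most $m$, so using all scales costs only a logarithmic factor.

Given $Y:\Pi\to\mathbb R$, the *leader* $\hat\pi$ is the first maximizer of $Z-Y$. Its *margin* at $x$ is
$$\Delta(x)=(Z-Y)(\hat\pi)-\max_{\pi:\,\pi(x)\ne\hat\pi(x)}(Z-Y)(\pi),$$
with $\Delta(x)=\infty$ if all policies agree at $x$. The next lemma shows that little of the leader's loss lies on contexts with a small margin.

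**Lemma 1 (Loss-weighted stability).** *Fix $Y$, a function $\phi:\mathcal X\times[K]\to[0,1]$, a scale $j\ge0$ and $\theta\in(0,1]$. For $x\sim\mu$ independent of $Z$,*
$$\mathbb E\big[\phi(x,\hat\pi(x))\,\mathbf 1\{\Delta(x)\le2^j\}\big]\le\theta\,\mathbb E\big[\phi(x,\hat\pi(x))\big]+\frac{8\cdot4^jd}{\theta m}.$$

### 3.2 Reducing the Probability of Poorly Observed Actions

The next lemma is a form of the fixed-point rule of Zhang et al. (2026). We include a short proof. Let $A=33\alpha\ln(3KT)$.

**Lemma 2.** *Given a distribution $q$ on $[K]$ and $\gamma\in[1/T,1]$, one can compute in polynomial time a distribution $p$ such that, for all $a$,*
$$(1-A\gamma)\,p_a\le q_a\Big(\frac{W_a(p)}{W_a(p)+2\gamma}+\frac1T\Big).$$

### 3.3 $\tilde O(T^{1/3}+T^{1/5}L_\star^{2/5})$ Regret Bound

> **Algorithm 1.** Input: $\gamma\in[1/T,1]$. Set $m=(T^2d/\gamma^{2\nu})^{1/3}$ and $Y_0=0$. For $t=1,2,\dots$:
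>
> 1. Draw $KT^2$ independent copies of $Z$. For each, call the oracle to find the leader of $Z-Y_{t-1}$. Let $q_t(x)$ be the empirical distribution of the leaders' actions at $x$.
> 2. Let $p_t(x)$ denote the output of Lemma 2 on $q_t(x)$. Receive $x_t$ and play $a_t\sim p_t(x_t)$.
> 3. Set $\displaystyle\hat\ell_t(a)=\frac{\ell_t(x_t,a)\,\mathbf 1\{a_t\to a\}}{W_a(p_t(x_t))+\gamma}$ and $Y_t(\pi)=Y_{t-1}(\pi)+\hat\ell_t(\pi(x_t))$.

An action observed with probability about $2^{-j}$ has estimates of size about $2^j$. We control them with scale $j$ of the perturbation, taking $\theta\approx\gamma2^j$ in Lemma 1. Letting $\theta$ grow with $j$ is essential: the choice $\theta=\gamma$ at every scale leads only to $T^{1/6}\sqrt{L_\star}$.

**Lemma 3.** *If $d\le T$, then for every stopping time $\tau\le T$, Algorithm 1 satisfies*
$$\mathbb E[\hat L_\tau-L_{\star,\tau}]\le A\gamma\,\mathbb E[\hat L_\tau]+\tilde O\big((Td^2/\gamma^\nu)^{1/3}\big).$$

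To tune $\gamma$, let $\Lambda=(T\alpha^2d^2)^{1/3}$ and $\rho=\nu/(3+\nu)$. In epoch $e=0,1,\dots$, run a fresh copy of Algorithm 1 with $\gamma_e=2^{-(1-\rho)e}/\alpha$. End the epoch when the learner's loss within it reaches $2^e\Lambda$. If $T<8\alpha d$, play arbitrarily instead.

**Theorem 4.** *This algorithm is oracle-efficient. With $L=\mathbb E[L_\star]$, it guarantees*
$$\mathrm{Reg}=\tilde O\big((T\alpha^2d^2)^{1/3}+(T\alpha^2d^2L^2)^{1/5}\big)$$
*for every self-aware graph that is not complete, and $\mathrm{Reg}=\tilde O\big((Td^2)^{1/3}+(Td^2L)^{1/4}\big)$ for the complete graph.*

The proof uses the graph one round and one context at a time. With $\nu=2$, the first bound therefore also holds for graphs that vary with time and context, provided each is revealed before the action and has independence number at most $\alpha$.

## 4 Lower Bounds

**Theorem 5.** *Fix $\epsilon\in(0,1/3)$ and let $T$ be sufficiently large in terms of $\epsilon$. Let $G$ be any self-aware graph, $L\in[0,T]$ and $d\in[T]$. For every randomized learner making at most $2^{T^{\epsilon/5}}$ oracle calls, there are*

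- *a uniform distribution $\mu$ on at most $T$ contexts,*
- *a policy class with $\ln N\le dT^\epsilon$, and*
- *an adversary for which $L_\star\le L$ always holds,*

*such that $\mathrm{Reg}\ge T^{-\epsilon}R_G(T,L,d)$.*

For a fixed graph, the better of Theorem 4 and (1) has regret $\tilde O(T^\epsilon R_G(T,L,d))$ on such classes. Hence $R_G$ is the optimal oracle-efficient rate, up to an arbitrarily small power of $T$. The bound (1) is needed only when $G$ is not complete and $L>T^{3/4}d^{1/4}$. Proofs for this section are in Appendix B.

### 4.1 Hiding Policies from the Oracle

Our policies use two actions, which we call $+1$ and $-1$. If $G$ is not complete, we choose them so that $+1$ does not observe $-1$. On $n$ contexts, a policy is then a vector in $\{\pm1\}^n$, and an oracle call maximizes $\langle w,\pi\rangle$ for some $w\in\mathbb R^n$. The decoys come from a small code that scores well in every direction.

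**Lemma 6.** *For all positive integers $n,D$ there is $\mathcal C\subseteq\{\pm1\}^n$ with $|\mathcal C|\le(4n^2)^{2D}$ whose convex hull contains every $z$ with $\|z\|_\infty\le1$ and $\|z\|_2^2\le D$.*

**Parameters.** Let
$$B=\lfloor T^{\epsilon/5}\rfloor,\qquad P=B\lceil\ln^2B\rceil,\qquad D=B^3.$$
Take an integer $k\ge0$ with $P^k\le T^{1/3}$, so that $k\le2/\epsilon$. Put $M=B^k$, $Q=P^k$ and $n=MQ$, and take $\mathcal C$ from Lemma 6.

The $n$ contexts form $M$ *blocks* of size $Q$. From left to right, the blocks are the leaves of a complete $B$-ary tree. A node of height $j$ is identified with the contexts in its $B^j$ blocks.

**Targets.** Give each context $x$ an *address* $s(x)\in[P]^k$ and signs $b_0(x),\dots,b_{k+1}(x)$, all uniform and independent. For each *track* $c\in[P]^k$, define the target policy $\pi_c$ by
$$\mathrm{lev}_c(x)=\max\big(\{0\}\cup\{j:s_j(x)\ne c_j\}\big),\qquad\pi_c(x)=b_{\mathrm{lev}_c(x)}(x).$$

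**Decoys.** For $g\in[M]$, the *frontier* $\mathcal F_g$ consists of block $g$ and all right siblings of block $g$ and of its ancestors. It partitions blocks $g,\dots,M$ into at most $(k+1)B$ nodes. Let $\mathcal F_{M+1}=\emptyset$.

A policy of *stage* $g\in[M+1]$ is indexed by a track $c$ and one codeword $u_I\in\mathcal C$ for each $I\in\mathcal F_g$. A context $x$ in a node $I\in\mathcal F_g$ of height $j$ is *free* if $\mathrm{lev}_c(x)\le j$. The policy is
$$\pi(x)=\begin{cases}u_I(x)\,b_{j+1}(x),&x\text{ is free in a node }I\in\mathcal F_g\text{ of height }j,\\\pi_c(x),&\text{otherwise}.\end{cases}\tag{3}$$

Let $\Pi_0$ list all these policies by increasing stage, with a fixed order of indices within each stage. The last stage consists of the targets. The length $N_0$ of the list satisfies
$$\ln N_0\le\ln(Q(M+1))+(k+1)B\ln|\mathcal C|=O_\epsilon(B^4\ln B),\tag{4}$$
so $\ln N_0\le T^\epsilon$ for large $T$.

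As $g$ grows, each frontier node is kept, split into descendants, or dropped. Suppose $x$ lies in a node of $\mathcal F_g$ of height $j$. Then no policy of stage at most $g$ depends on
$$s_1(x),\dots,s_j(x),\qquad b_0(x),\dots,b_j(x).$$
We call these variables *hidden at stage $g$*. We call the construction *crowded* if some block has more than $D$ contexts with the same address.

**Lemma 7 (Hiding).** *Fix $g\in[M]$ and $w\in\mathbb R^n$. Condition on all variables except those hidden at stage $g$ in blocks $g+1,\dots,M$. With probability at least $1-e^{-3B}$, either the construction is crowded or the first maximizer of $\langle w,\pi\rangle$ in $\Pi_0$ has stage at most $g$.*

Inside a frontier node, a later policy may choose about $kB$ codewords, while a current decoy chooses only one. However, the later codewords act on an unknown $1/P$ fraction of the free contexts. Since $P$ is much larger than $kB\ln n$, the single codeword wins.

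### 4.2 Three Adversaries

Take $d$ independent copies of the construction on disjoint sets of contexts. Let $\mu$ be uniform on the $dn$ contexts, and let $\Pi$ be the product class in lexicographic order.

Call $x$ *clean* if $b_1(x)=\dots=b_k(x)=+1$. At a clean context, track $s(x)$ plays $b_0(x)$ and **every other track plays $+1$**.

Fix a set $V$ of tracks and an integer $H\ge1$. In each block of each copy, and for each $c\in V$, *mark* the first clean context with address $c$, if there is one.

The game has $M$ phases of $dnH$ rounds each. A marked context of block $g$ is *active* for its first $H$ visits in phase $g$. All losses are zero at inactive contexts and after the last phase. At an active context $x$, one of the following rules applies, where $v$ is a positive integer.

- **(a) No loss.** Here $|V|=H=v=1$, and action $a$ has loss $\mathbf 1\{a\ne b_0(x)\}$.
- **(b) Noisy labels.** Here $|V|=1$ and $H=v^2$. Action $a$ has loss $\mathbf 1\{a\ne y\}$, where $y$ is a fresh sign equal to $b_0(x)$ with probability $\frac12+\frac1{8v}$.
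- **(c) A missing edge.** Here $G$ is not complete and $|V|=H=v\le Q$. Action $+1$ has loss $1/2$. Action $-1$ has loss $1/4$ if $b_0(x)=-1$, and loss $1$ otherwise. All other actions have loss $1$. Once the learner has played anything other than $+1$ at $x$ in this phase, $x$ becomes inactive.

In (c), testing a context costs a constant and brings no later reward. Leaving it untested costs about $1/v$ per visit against a random track of $V$. Either way, each marked context contributes constant regret. Thus (c) creates regret of order $v$ per phase with $v$ visits per context, while (b) needs $v^2$. This difference produces the exponent $2/5$.

In the *idealized game*, oracle calls in phase $g$ are answered using only policies of stage at most $g$ in each copy. Regret is still measured against all of $\Pi$. By Lemma 7, the learner can hardly distinguish this game from the real one.

**Lemma 8.** *Suppose $dnHM\le T$. Then $L_\star=0$ in (a), and $L_\star\le dMv^2$ in (b) and (c). In each case, every learner has expected regret at least $2^{-k-6}dMv$ in the idealized game, averaged over the construction.*

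## Conclusions and Open Problems

With i.i.d. contexts and adversarial losses, oracle efficiency costs only logarithmic factors in the worst case, but polynomial factors for small-loss bounds. We have determined the exponents for every self-aware graph.

Several questions remain. Adversary (c) reacts to the learner's actions, while (a) and (b) do not. For adversaries that ignore these actions, our results leave a gap between $(TL)^{1/4}$ and $\min\{\sqrt T,T^{1/5}L^{2/5}\}$ under partial feedback. We have not shown that the dependence on $\alpha$ is optimal. Graphs without self-loops, and learners that cannot sample from $\mu$, are not covered by our upper bound.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 1

Draw one more uniform sign vector $\sigma$, and add the pair $(x,\sigma)$ to scale $j$. Let $\pi^+$ be the leader for the enlarged perturbation. Write $a^+=\pi^+(x)$ and $\hat a=\hat\pi(x)$.

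Scale $j$ now has at least $m/4^j$ i.i.d. pairs $(x_i,\sigma_i)$. Define
$$S(\pi)=\sum_i\big(\sigma_i(\pi(x_i))-\theta/4\big)\,\phi(x_i,\pi(x_i)).$$
For $\phi\in[0,1]$ we have $\cosh(\theta\phi/2)\le e^{\theta^2\phi/8}$. Hence $\mathbb Ee^{\theta S(\pi)/2}\le1$ for each $\pi$, which gives $\mathbb E\max_\pi S(\pi)\le2d/\theta$. The policy $\pi^+$ is a symmetric function of the pairs, so all terms of $S(\pi^+)$ have the same expectation. Therefore
$$\mathbb E\big[(\sigma(a^+)-\theta/4)\,\phi(x,a^+)\big]\le\frac{2\cdot4^jd}{\theta m}.\tag{5}$$

Now condition on $Z$ and $x$. Because ties are broken by a fixed order, $a^+\ne\hat a$ is possible only when $\sigma(a^+)=+1$ and $\sigma(\hat a)=-1$. In particular, the integrand in (5) is nonnegative when $a^+\ne\hat a$. Moreover,
$$\mathbb E\big[\sigma(\hat a)\mathbf 1\{a^+=\hat a\}\big]=-\mathbb E\big[\sigma(\hat a)\mathbf 1\{a^+\ne\hat a\}\big]=\Pr[a^+\ne\hat a].$$

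Suppose $\Delta(x)\le2^j$, and let $a'$ be the action at $x$ of a policy attaining the maximum in the definition of $\Delta(x)$. With probability $1/4$, we have $\sigma(a')=+1$ and $\sigma(\hat a)=-1$, which forces $a^+\ne\hat a$. So the conditional expectation of the integrand is at least
$$\phi(x,\hat a)\Big(\tfrac14\mathbf 1\{\Delta(x)\le2^j\}-\tfrac\theta4\Big).$$
Substituting in (5) and multiplying by $4$ proves the lemma. ∎

### A.2 Proof of Lemma 2

We use Lemma 5 of Alon et al. (2015): in a self-aware graph, if $\sum_aw_a\le1$ and all $w_a\ge\eta$ for some $\eta\in(0,1/2)$, then $\sum_aw_a/W_a(w)\le4\alpha\ln\frac{4K}{\alpha\eta}$.

Let $\delta=T^{-2}$. For $r\in\mathbb R_+^K$ with $\|r\|_1\le1$, apply this to $w_a=(r_a+\delta/K)/2$ to get
$$\sum_a\frac{r_a}{W_a(r)+\delta}\le\sum_a\frac{w_a}{W_a(w)}\le8\alpha\ln(3KT).\tag{6}$$

Define the coordinatewise monotone map
$$\Gamma_a(r)=q_a\,\frac{W_a(r)+\delta}{W_a(r)+\delta+2\gamma}.$$
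Starting from $r=\Gamma(0)$, replace $r$ by $\Gamma(r)$ until $\Gamma(r)\le(1+\gamma)r$. By monotonicity, every iterate satisfies $q/(3T^2)\le r\le\Gamma(r)\le q$. Each replacement multiplies some coordinate by more than $1+\gamma$, so there are $O(K\gamma^{-1}\ln(2T))$ replacements.

At termination,
$$q_a-r_a=\frac{2\gamma\,\Gamma_a(r)}{W_a(r)+\delta}+\Gamma_a(r)-r_a\le\frac{4\gamma\,r_a}{W_a(r)+\delta}+\gamma r_a.$$
Summing and using (6) gives $\|r\|_1\ge1-A\gamma$. Let $p=r/\|r\|_1$, so that $p\ge r$. Then
$$(1-A\gamma)p_a\le r_a\le\Gamma_a(r)\le\Gamma_a(p)\le q_a\Big(\frac{W_a(p)}{W_a(p)+2\gamma}+\frac\delta{2\gamma}\Big),$$
and $\delta/(2\gamma)\le1/T$. ∎

### A.3 Proof of Lemma 3

Let $\Phi_t=\mathbb E_Z\max_\pi(Z-Y_t)(\pi)$, where $Z$ is a copy of (2) independent of the game. Given its contexts, each $Z(\pi)$ is a Rademacher sum of variance at most $m(1+\log_4m)$. Hence
$$\Phi_0\le\sqrt{2m(1+\log_4m)\,d},\qquad\Phi_t\ge-\min_\pi Y_t(\pi).\tag{7}$$

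*One round.* Condition on the past, on $\ell_t$, and on the leaders drawn in Step 1. The context $x_t$ is still distributed as $\mu$. Write $W(x,a)=W_a(p_t(x))$ and
$$\phi(x,a)=\ell_t(x,a)\,\frac{W(x,a)}{W(x,a)+\gamma},$$
so that $\mathbb E[\hat\ell_t(a)\mid x_t]=\phi(x_t,a)$. Let $j(x,a)$ be the least $j\ge0$ with $2^j\ge1/(W(x,a)+\gamma)$. Then
$$\hat\ell_t(a)\le2^{j(x_t,a)},\qquad2^{j(x,a)}\le\frac2{W(x,a)+\gamma}.$$

Let $\hat\pi$ and $\Delta$ be the leader and margin of $Z-Y_{t-1}$, and put $\hat a=\hat\pi(x_t)$. Since $\hat\ell_t\ge0$, the update lowers the maximum of $Z-Y$ by at least $\min\{\hat\ell_t(\hat a),\Delta(x_t)\}$. Therefore
$$\mathbb E[\Phi_{t-1}-\Phi_t]\ge\mathbb E\big[\phi(x_t,\hat a)\,\mathbf 1\{\Delta(x_t)>2^{j(x_t,\hat a)}\}\big].$$

For each value $j$ taken by $j(\cdot,\cdot)$, apply Lemma 1 to $\phi(x,a)\mathbf 1\{j(x,a)=j\}$ with $\theta_j=\gamma2^j/4$. When $j(x,a)=j$, we have $\theta_j\le\gamma/(W(x,a)+2\gamma)$, and so
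$$(1-\theta_j)\,\phi(x,a)\ge\ell_t(x,a)\,\frac{W(x,a)}{W(x,a)+2\gamma}.$$
The additive terms total $\frac{32d}{\gamma m}\sum_j2^j$. In general $\sum_j2^j\le4/\gamma$. For the complete graph, $W=1$ and only $j=0$ occurs. Writing $\bar q(x)$ for the law of $\hat\pi(x)$, we obtain
$$\mathbb E[\Phi_{t-1}-\Phi_t]\ge\mathbb E\sum_a\bar q_a(x_t)\,\ell_t(x_t,a)\,\frac{W(x_t,a)}{W(x_t,a)+2\gamma}-\frac{128d}{\gamma^\nu m}.$$

Now average over Step 1 as well. For each $x$, the distribution $q_t(x)$ is formed from $KT^2$ samples of $\bar q(x)$, so $\mathbb E\|q_t(x)-\bar q(x)\|_1\le1/T$. Together with Lemma 2, this gives, conditionally on the past,
$$(1-A\gamma)\,\mathbb E[\ell_t(x_t,a_t)]\le\mathbb E[\Phi_{t-1}-\Phi_t]+\frac{128d}{\gamma^\nu m}+\frac2T.$$

*Summation.* Multiply by $\mathbf 1\{t\le\tau\}$, sum over $t$, and use (7). Both $\sqrt{md}$ and $Td/(\gamma^\nu m)$ equal $(Td^2/\gamma^\nu)^{1/3}$, and $m\le T^3$. Hence
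$$(1-A\gamma)\,\mathbb E\hat L_\tau\le\mathbb E\min_\pi Y_\tau(\pi)+\tilde O\big((Td^2/\gamma^\nu)^{1/3}\big).$$

*The comparator.* For the complete graph, $\hat\ell_t(a)\le\ell_t(x_t,a)$, and we are done. Otherwise, abbreviate $\ell=\ell_t(x_t,a)$ and $W=W(x_t,a)$. Since $e^y\le1+y+y^2$ on $[0,1]$, averaging over $a_t$ gives
$$\mathbb Ee^{\gamma\hat\ell_t(a)}\le1+\gamma\ell\,\frac{W(W+2\gamma)}{(W+\gamma)^2}\le e^{\gamma\ell}.$$
Thus $\sum_\pi\exp\big(\gamma Y_t(\pi)-\gamma\sum_{s\le t}\ell_s(x_s,\pi(x_s))\big)$ is a supermartingale. Optional stopping and Jensen's inequality give
$$\mathbb E\min_\pi Y_\tau(\pi)\le\mathbb EL_{\star,\tau}+d/\gamma.$$
If $d/\gamma\le T$, then $d/\gamma\le(Td^2/\gamma^2)^{1/3}$. If $d/\gamma>T$, then $(Td^2/\gamma^2)^{1/3}>T$ and the lemma is trivial. ∎

### A.4 Proof of Theorem 4

If $T<8\alpha d$, then $\mathrm{Reg}\le T\le4\Lambda$. Assume $T\ge8\alpha d$, so that $\Lambda\ge2\alpha$.

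If epoch $e\ge1$ starts, then $2^{e-1}\Lambda\le\hat L_T\le T$. Hence $\gamma_e\ge2^{-e}/\alpha\ge1/T$, and also $\gamma_0\ge1/T$. So Lemma 3 applies in every epoch, and all oracle inputs have polynomial size.

The learner's loss in epoch $e$ is at most $2^{e+1}\Lambda$. Since $\alpha=1$ when $\nu=1$, we have
$$\alpha\gamma_e2^e\Lambda=(Td^2/\gamma_e^\nu)^{1/3}=2^{\rho e}\Lambda.$$
Conditionally on the history at its start, epoch $e$ therefore has expected regret $\tilde O(2^{\rho e}\Lambda)$ against its own best policy. The losses of these best policies sum to at most $L_\star$. Summing the geometric series over the epochs that start, and applying Jensen's inequality, gives
$$\mathrm{Reg}\le\tilde O\big(\Lambda+\Lambda^{1-\rho}(\mathbb E\hat L_T)^\rho\big).$$

Now $\mathbb E\hat L_T=L+\mathrm{Reg}$. If $\mathrm{Reg}\le L$, the bound is $\tilde O(\Lambda+\Lambda^{1-\rho}L^\rho)$. Otherwise $\mathbb E\hat L_T\le2\,\mathrm{Reg}$, and solving gives $\mathrm{Reg}=\tilde O(\Lambda)$. Finally, $\Lambda^{1-\rho}L^\rho=(T\alpha^2d^2L^\nu)^{1/(3+\nu)}$. ∎

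## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 6

Take a Hadamard matrix whose order $n'\in[n,2n)$ is a power of two, and keep $n$ of its columns. Let $h_1,\dots,h_{n'}$ be the resulting rows, and let $\mathcal H=\{\pm h_i\}$. By orthogonality of the columns, every $z\in\mathbb R^n$ satisfies
$$z=\frac1{n'}\sum_i\langle z,h_i\rangle h_i,\qquad\frac1{n'}\sum_i|\langle z,h_i\rangle|\le\|z\|_2.$$
So the convex hull of $\mathcal H$ contains the Euclidean unit ball.

Let $\mathcal C$ consist of all vectors obtained by cutting $[n]$ into at most $2D$ intervals and copying an element of $\mathcal H$ on each. Then $|\mathcal C|\le(4n^2)^{2D}$.

Given $z$ as in the lemma, cut $[n]$ greedily into maximal intervals on which $z$ has Euclidean norm at most $1$. Any two consecutive intervals have total squared norm above $1$, so there are at most $2D$ intervals. On each interval, $z$ is the mean of a random element of $\mathcal H$ restricted to that interval. Concatenating these gives a random element of $\mathcal C$ with mean $z$. ∎

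### B.2 Proof of Lemma 7

Consider a policy $\pi$ with track $c$ and stage $g'>g$. By (3), it agrees with $\pi_c$ outside the contexts that are free at stage $g$. A stage-$g$ policy chooses its codewords separately on the nodes of $\mathcal F_g$, and it precedes $\pi$ in the list.

It therefore suffices to prove the following for each track $c$ and each node $I\in\mathcal F_g$. Let $j$ be the height of $I$ and $F$ its set of free contexts. Then all later policies $\pi$ of track $c$ satisfy
$$\sum_{x\in F}w_x\pi(x)\le\max_{u\in\mathcal C}\sum_{x\in F}w_x\,u(x)\,b_{j+1}(x).\tag{8}$$

The set $F$ and the signs $b_{j+1}$ on $I$ are fixed by the conditioning. Set $w$ to zero outside $F$. The constraints in Lemma 6 are invariant under sign changes. So the right side of (8) is at least $\langle w,z\rangle$ whenever $\|z\|_\infty\le1$ and $\|z\|_2^2\le D$.

*Sparse queries.* If $w$ has at most $D$ nonzero entries, take $z=\mathrm{sign}(w)$. Then $\langle w,z\rangle=\|w\|_1$, and (8) holds. This covers every node of height $0$ unless the construction is crowded.

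*Other queries.* Suppose $j\ge1$ and $w$ has more than $D$ nonzero entries. We split $w$ into an $\ell_1$ part and an $\ell_2$ part, as in Montgomery-Smith (1990). By continuity, there is $\lambda>0$ such that clipping $w/\lambda$ coordinatewise to $[-1,1]$ gives a vector $z$ with $\|z\|_2^2=D$. Then
$$\langle w,z\rangle=\|w-\lambda z\|_1+\lambda D,\qquad\langle w,\pi\rangle\le\|w-\lambda z\|_1+\lambda\langle z,\pi\rangle.$$
Thus (8) follows from $\langle z,\pi\rangle\le D$.

If $I\in\mathcal F_{g'}$, then (8) is immediate from (3). Otherwise, every node of $\mathcal F_{g'}$ that meets $I$ has height below $j$. Let $U=\{x\in F:s_j(x)=c_j\}$. For $x\in F\setminus U$ we have $\mathrm{lev}_c(x)=j$, so $\pi(x)=b_j(x)$. Hence
$$\langle z,\pi\rangle=\sum_{x\in F\setminus U}z_xb_j(x)+\sum_{x\in U}z_x\pi(x).\tag{9}$$
We bound three probabilities.

1. Each $x\in F$ belongs to $U$ independently with probability $1/P$. Since $z_x^2\le1$, the Chernoff bound shows that $\sum_{x\in U}z_x^2>2D/P$ has probability at most $e^{-D/(3P)}$.

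2. The first sum in (9) does not depend on $\pi$. Given all addresses, Hoeffding's inequality shows that it exceeds $D/2$ with probability at most $e^{-D/8}$.

3. Fix all addresses, with $\sum_{x\in U}z_x^2\le2D/P$, and fix the index of $\pi$. For $x\in U$, (3) gives $\pi(x)=\pm b_i(x)$, where the sign and the index $i\le j$ are now fixed. These $b_i(x)$ are hidden, so they are independent uniform signs. By Hoeffding's inequality and a union bound over indices, the second sum in (9) exceeds $D/2$ for some such $\pi$ with probability at most $N_0e^{-DP/16}$.

We have $D/P=B^2/\lceil\ln^2B\rceil$ and $DP\ge B^4\ln^2B$. By (4), the three probabilities total at most $e^{-4B}$ for large $T$. A union bound over the $Q$ tracks and at most $(k+1)B$ nodes completes the proof. ∎

### B.3 Proof of Lemma 8

For $c\in V$, consider the policy that plays the target of track $c$ in every copy. In (a) and (b), it plays $b_0(x)$ at every marked context. In (a), it therefore has no loss. In (b) and (c), there are at most $dM|V|H=dMv^2$ active visits. This proves the claims about $L_\star$.

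For the regret, we compare the learner with this policy for a uniformly random $c\in V$. Its average loss is at least $L_\star$. We use three facts.

- A given block has a clean context with a given address with probability $1-(1-2^{-k}/Q)^Q\ge2^{-k-1}$. So the expected number of marked contexts is at least $2^{-k-1}dM|V|$.
- The number of visits to a context in one phase is binomial with integer mean $H$. Its median is then $H$, so it is at least $H$ with probability at least $1/2$.
- Let $x$ be a marked context of block $g$. The sign $b_0(x)$ is hidden at stage $g$ and plays no part in the marking. Until the end of phase $g$ of the idealized game, it affects the learner only through the feedback at $x$.

We now bound the expected regret contributed by one marked context $x$.

**(a)** At the active visit, the learner's action is independent of $b_0(x)$, so its expected loss is at least $1/2$. The contribution is at least $1/4$.

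**(b)** The KL divergence between the two possible laws of one label is at most $16/(8v)^2=1/(4v^2)$. Before any active visit, the learner has seen fewer than $v^2$ labels at $x$. By Pinsker's inequality, its two possible views have total variation distance at most $1/2$. So its action differs from $b_0(x)$ with probability at least $1/4$. Each such action has expected excess loss at least $1/(4v)$. The expected number of active visits is at least $v^2/2$, so the contribution is at least $v/32$.

**(c)** Let $n_x$ count the active visits at which the learner plays $+1$. Let $e_x\in\{0,1\}$ indicate whether it plays another action at an active visit. Playing $+1$ does not reveal the loss of $-1$, and no other loss depends on $b_0(x)$. Flipping $b_0(x)$ therefore changes neither $n_x$, nor $e_x$, nor the other action played.

Averaged over $b_0(x)$, that other action has loss at least $5/8$. The comparator plays $-1$ exactly when $c=s(x)$ and $b_0(x)=-1$. So its average loss per active visit is $\frac12-\frac1{8v}$. The contribution is thus at least
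$$\mathbb E\Big[\frac{n_x}{8v}+\frac{e_x}8\Big].$$
If $x$ is visited at least $v$ times in the phase, then $n_x=v$ or $e_x=1$. So the contribution is at least $1/16$.

In each case, multiplying by the expected number of marked contexts gives at least $2^{-k-6}dMv$. ∎

### B.4 Proof of Theorem 5

*The two games agree with high probability.* Run the real and idealized games with the same construction, contexts and random coins. For large $T$, the learner makes at most $e^B$ oracle calls. We may enforce the same cap in the idealized game.

Fix a phase $g$ and a copy. Condition on all randomness except the variables of that copy that are hidden at stage $g$ in blocks $g+1,\dots,M$. This determines the idealized game through phase $g$, including its queries. The oracle for the product class answers separately in each copy, so Lemma 7 applies to each of these queries.

A copy is crowded with probability at most $MQ\binom QDQ^{-D}\le n/D!$. The games can diverge only at a query that their oracles answer differently. Hence they diverge during the $M$ phases with probability at most
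$$dMe^Be^{-3B}+dn/D!\le e^{-B}$$
for large $T$. Their expected regrets differ by at most $2Te^{-B}$.

*Choice of parameters.* Put $T'=T/d$ and $L'=L/d$. Then $R_G(T,L,d)=d\,R_G(T',L',1)$. If $G$ is not complete, replace $L'$ by $\min\{L',T'^{3/4}\}$, which leaves $R_G$ unchanged. Choose the adversary and two real numbers $M_0,v_0$ as follows.

| Case | Adversary | $M_0$ | $v_0$ | Identities |
|---|---|---|---|---|
| $L'\le T'^{1/3}$ | (a) | $T'^{1/3}$ | $1$ | $M_0^3=T'$ |
| $L'>T'^{1/3}$, complete | (b) | $(T'/L')^{1/2}$ | $(L'^3/T')^{1/4}$ | $M_0^3v_0^2=T'$, $M_0v_0^2=L'$ |
| $L'>T'^{1/3}$, not complete | (c) | $(T'^2/L')^{1/5}$ | $(L'^3/T')^{1/5}$ | $M_0^3v_0=T'$, $M_0v_0^2=L'$ |

In every case, $v_0\ge1$, $1\le M_0\le T^{1/3}$, and $R_G(T,L,d)\le2dM_0v_0$. In case (c), $L'\le T'^{3/4}$ also gives $v_0\le M_0$.

Let $k$ be the largest integer with $P^k\le M_0$. Take $v=\lfloor v_0\rfloor$ in (a) and (b), and $v=\min\{\lfloor v_0\rfloor,Q\}$ in (c). Since $M\le Q\le M_0$, the phases last
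$$dnHM\le dM_0^3H\le T$$
rounds. In particular, there are at most $T$ contexts. Lemma 8 and the identities give $L_\star\le L$, and (4) gives $\ln N\le dT^\epsilon$.

*Conclusion.* We have $Q>M_0/P$ and $k\le2/\epsilon$. For large $T$, this gives
$$M=\frac Q{\lceil\ln^2B\rceil^k}\ge\frac{M_0}{B^2},\qquad v\ge\frac{v_0}P\ge\frac{v_0}{B^2}.$$
By Lemma 8, the regret in the real game, averaged over the construction, is at least
$$2^{-k-7}B^{-4}R_G(T,L,d)-2Te^{-B}.$$
Since $R_G\ge1$ and $B^5\le T^\epsilon$, this is at least $T^{-\epsilon}R_G(T,L,d)$ for large $T$. Some realization of the construction attains at least this average. Fixing it gives the required policy class and adversary. ∎
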